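\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\Rg}{\mathcal{R}}
\begin{document}

\title{The Secrecy Capacity Region of General Multiple-Access Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an exact information-spectrum formula for the secrecy capacity region of the $K$-user multiple-access wiretap channel (MAC-WT) with stochastic encoders, arbitrary alphabets and arbitrary memory. It covers every error tolerance below one, together with either a variational leakage tolerance below one or vanishing unnormalized mutual information. Maximal error and semantic security cost no rate. The region attained with a fixed input is the best that the information spectra of that input can guarantee, since it is the capacity region of a channel with asymptotically the same spectra. We also show that the general inner bound stated by Athanasakos and Kalouptsidis is not always achievable, and we give its exact form at positive rates.
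\end{abstract}

\section{Introduction}

In a multiple-access wiretap channel, independent transmitters address one receiver while an eavesdropper listens. The model extends the wiretap channel of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}. Inner bounds for memoryless channels were obtained with cooperative jamming \cite{TY}, under strong secrecy \cite{YA}, under semantic security \cite{Frey} and for $K$ users \cite{Xu}. Sen \cite{Sen} proved a one-shot inner bound that also covers quantum channels.

For channels with no stationarity or ergodicity, capacity is expressed through information spectra \cite{VH}. The general multiple-access channel without secrecy is treated in \cite{Han,HY}, and its resolvability in \cite{Steinberg}. For one transmitter, Hayashi \cite{Hayashi} and Bloch and Laneman \cite{BL} found the general secrecy capacity under vanishing variational leakage and weaker criteria, and Tan and Bloch \cite{TB} allowed a nonvanishing error. Nonvanishing error and leakage together are treated for single-user discrete memoryless channels in \cite{GW,TW}. For the general two-user MAC-WT, Athanasakos and Kalouptsidis \cite{AK} stated an inner bound under vanishing average error and variational leakage, with no converse.

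We determine the capacity region of the general MAC-WT for any fixed number of users, and go beyond these works in three ways.
\begin{itemize}
\item Theorem~\ref{t1} allows nonvanishing error and variational leakage, and it also covers strong secrecy in the sense $I(M;Z)\to0$. To our knowledge, the latter had no formula for general channels even with one user. Theorem~\ref{t2} gives the underlying finite-length bounds.
\item Theorem~\ref{t3} shows that our region is optimal for each fixed input, among bounds that depend only on its asymptotic spectra. It also gives the capacity region, with no optimization over inputs, of binary linear channels with isotropic fading known to the receivers.
\item The region of \cite{AK} can contain rates that no code achieves. Corollary~\ref{c1} replaces it by a necessary and sufficient condition for positive rates in the model of \cite{AK}.
\end{itemize}
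Like other general formulas, Theorem~\ref{t1} involves a union over sequences of inputs. It is not a single-letter expression for memoryless channels.

Section II sets up the problem. Section III states and proves the theorems, Section IV applies them, and Section V concludes.

\textit{Notation:} Logarithms are natural, $[N]=\{1,\dots,N\}$ and $\K=[K]$. For $S\subseteq\K$ we write $x(S)=\sum_{k\in S}x_k$ for real vectors, $V_S=(V_k)_{k\in S}$ for random variables, and $N_S=\prod_{k\in S}N_k$ for set sizes. The variational distance is $d(P,Q)=\sup_A|P(A)-Q(A)|$, and $h$ is the binary entropy. Constants in $O(\cdot)$ depend only on $K$. The blocklength $n$ is usually suppressed.

\section{Channel model and coding scheme}

A general MAC-WT is an arbitrary sequence of Markov kernels from $\mathcal X_1\times\dots\times\mathcal X_K$ to $\mathcal Y\times\mathcal Z$. All these measurable spaces may depend on $n$, so they can incorporate a cost constraint for each user. A code consists of:
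\begin{itemize}
\item message sets $[N_1],\dots,[N_K]$;
\item stochastic encoders from $[N_k]$ to $\mathcal X_k$, which share no randomness;
\item a decoder that maps $Y$ to an estimate $\hat M$ of $M=(M_1,\dots,M_K)$.
\end{itemize}
For uniform $M$, the average criteria are
\[
P_e=P\{\hat M\ne M\},\qquad \Lk=d(P_{MZ},P_M\times P_Z),\qquad I=I(M;Z).
\]
The corresponding worst-case criteria are
\[
P_e^*=\max_m P\{\hat M\neq m\mid M=m\},\qquad \Lk^*=\max_{m,m'}d(P_{Z|m},P_{Z|m'}),\qquad I^*=\max_{P_M}I(M;Z).
\]
The last maximum includes dependent messages. Thus $\Lk^*$ and $I^*$ express semantic security.

For any law of $M$, the distance $t=d(P_{MZ},P_M\times P_Z)$ satisfies $t\le\Lk^*$, and
\begin{equation}\label{cont}
I(M;Z)\le t\log N_\K+h(t).
\end{equation}
To see this, couple $P_{M|Z=z}$ and $P_M$ maximally, apply Fano's inequality, and average over $z$ using concavity of $h$ (compare \cite{Csiszar}).

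Let $\varepsilon,\delta\in[0,1)$. The region $\Cp(\varepsilon,\delta)$ consists of all $R\in[0,\infty)^K$ for which there are codes with
\[
\tfrac1n\log N_k\to R_k,\qquad \limsup P_e\le\varepsilon,\qquad \limsup\Lk\le\delta .
\]
We also allow the symbol $\delta=\star$, for which the last requirement is replaced by $I\to0$. The region $\Cp^*(\varepsilon,\delta)$ is defined in the same way with the worst-case criteria. Clearly $\Cp^*\subseteq\Cp$.

\section{Capacity region of the MAC-WT channel}

\subsection{Information spectra and main results}

An \textit{input} $V$ consists, for each $n$, of independent variables $V_1,\dots,V_K$ and prefix kernels from $V_k$ to $\mathcal X_k$. We require the induced channels to have jointly measurable densities $p(y|v)$ and $p(z|v)$ with respect to $\sigma$-finite measures. This is automatic when $V$ is finitely valued, so it does not restrict the channel.

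Let $\Omega$ stand for either output, $Y$ or $Z$. For $T\subseteq\K$ put
\[
p_T(\omega|v_T)=E\,p(\omega|v_T,V_{T^c}),\qquad p(\omega)=p_\emptyset(\omega),\qquad
i^\Omega_T=i(V_T;\Omega)=\log\frac{p_T(\Omega|V_T)}{p(\Omega)} .
\]
These information densities are almost surely finite, and $i_\emptyset^\Omega=0$. Our results are stated through the random variables
\[
\Phi_\Omega(s)=\max_{T\subseteq\K}\{i^\Omega_T-s(T)\},\qquad
D_\Omega(r,\rho)=\Phi_\Omega(r)-\Phi_\Omega(r+\rho).
\]
The function $\Phi_\Omega$ is nonnegative, nonincreasing and $1$-Lipschitz in the $\ell_1$ norm. We will see that $D_\Omega(r,\rho)$ is essentially the amount of information about the messages that a random code reveals to $\Omega$, when user $k$ sends $\rho_k$ nats and spends $r_k$ nats on randomization.

A \textit{randomization vector} $r$ has independent, nonnegative, finitely valued components, and is independent of $(V,Y,Z)$. For a sequence $q_n$, write $q_n\preceq\delta$ if $\limsup q_n\le\delta$, and $q_n\preceq\star$ if $nq_n\to0$. Let $\Rg(V;\varepsilon,\delta)$ be the set of $R\in[0,\infty)^K$ for which there are randomization vectors, one for each $n$, and positive numbers $\lambda_n=o(n)$ such that
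\begin{equation}\label{region}
P\{D_Y(r,nR)<nR(\K)-\lambda_n\}\preceq\varepsilon,\qquad
P\{D_Z(r,nR)>\lambda_n\}\preceq\delta .
\end{equation}

\begin{theorem}\label{t1}
For every general MAC-WT, every $\varepsilon\in[0,1)$ and every $\delta\in[0,1)\cup\{\star\}$,
\[
\Cp(\varepsilon,\delta)=\Cp^*(\varepsilon,\delta)=\bigcup_V\Rg(V;\varepsilon,\delta).
\]
Finitely valued inputs suffice in the union.
\end{theorem}

Theorem~\ref{t1} follows from bounds that hold at each blocklength. Given $V$, $r$ and $\rho\in[0,\infty)^K$, let
\[
\alpha(\lambda)=P\{D_Y(r,\rho)<\rho(\K)-\lambda\},\qquad \beta(\lambda)=P\{D_Z(r,\rho)>\lambda\}.
\]

\begin{theorem}\label{t2}
There is a constant $c=c(K)$ with the following properties.

(a) For every $V,r,\rho$ and every $\lambda\ge\max\{c,\log(1+\rho(\K))\}$, there is a code with
\[
\rho_k-c\lambda\le\log N_k\le\rho_k,\qquad P_e^*\le\alpha(\lambda)+ce^{-\lambda},\qquad \Lk^*\le\beta(\lambda)+ce^{-\lambda}.
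\]

(b) For every code and every $\lambda>0$, the choice $V=M$, $r=0$, $\rho_k=\log N_k$ gives
\[
\alpha(\lambda)\le P_e+e^{-\lambda},\qquad
\beta(2\lambda)\le\min\Big\{\Lk+e^{-\lambda},\frac{I+\sqrt{I/2}}{\lambda}\Big\}+2^Ke^{-\lambda}.
\]
\end{theorem}

At bounded rates, taking $\lambda$ of order $\log n$ makes the two parts agree to within $O(\log n)$ nats per user and $O(n^{-2})$ in error and leakage.

Part (b) chooses the input from the code, as is usual for general formulas. The next theorem is a converse for a \emph{prescribed} input. Given a channel, an input $V$ and integers $Q_n$, define a \textit{scrambled channel} as follows.
\begin{itemize}
\item Every user has input alphabet $[Q_n]$.
\item The channel draws a table $\Gamma=(V_k(j))_{k\in\K,\,j\in[Q_n]}$, unknown to the transmitters. The rows of different users are independent. The entries of row $k$ are pairwise independent and distributed as $V_k$.
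\item On input $j=(j_1,\dots,j_K)$, the tuple $V(j)=(V_k(j_k))_k$ passes through the channel from $V$ to $(Y,Z)$. The receiver gets $(\Gamma,Y)$ and the eavesdropper gets $(\Gamma,Z)$.
\end{itemize}
Fix $\tau_n>0$ with $P\{\max_{T,\Omega}|i_T^\Omega|\ge\tau_n\}\le n^{-2}$.

\begin{theorem}\label{t3}
Suppose that $\log Q_n\ge\tau_n$, or that every $V_k$ is uniform on at most $Q_n$ points. Then for all $\varepsilon,\delta$ as in Theorem~\ref{t1}, the scrambled channel has
\[
\Cp(\varepsilon,\delta)=\Cp^*(\varepsilon,\delta)=\Rg(V;\varepsilon,\delta).
\]
Under independent uniform inputs, its information densities differ from the $i^\Omega_T$, evaluated at the selected entries, by $O(\log n)$ outside an event of probability $O(n^{-2})$.
\end{theorem}

\textit{Remark:} Such a channel exists for every $V$. Hence an inner bound that holds for all channels, depends only on the joint law of the $i_T^\Omega$, and is insensitive to perturbations of this size, is contained in $\Rg(V;\varepsilon,\delta)$. The closest earlier result is the optimality within random code ensembles proved by Bandemer, El Gamal and Kim \cite{BEK} for memoryless networks without secrecy.

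We first compute the spectrum of a random code. We then analyze reliability and secrecy for a second code, concatenate the two, and prove the converses. Concatenation was used to strengthen secrecy in \cite{MW}.

\subsection{The spectrum of a random code}

\begin{lemma}\label{l1}
For every input, either output and $\lambda>0$,
\begin{align}
P\{i_S>i_T+\lambda\}&\le e^{-\lambda}\qquad(S\subseteq T),\label{mono}\\
P\{i_S+i_T>i_{S\cup T}+i_{S\cap T}+\lambda\}&\le e^{-\lambda}\qquad(\text{all }S,T).\label{super}
\end{align}
\end{lemma}
\begin{proof}
For $S\subseteq T$ we have $E[p_S/p_T]\le\int E\,p_S(\omega|V_S)\,d\omega=1$. For general $S,T$ and fixed $\omega$, the variables $p_S(\omega|V_S)$ and $p_T(\omega|V_T)$ are conditionally independent given $V_{S\cap T}$. Both have conditional mean $p_{S\cap T}$. Therefore
\[
E\frac{p_Sp_T}{p_{S\cup T}\,p_{S\cap T}}\le\int E\,p_{S\cap T}(\omega|V_{S\cap T})\,d\omega=1 .
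\]
Markov's inequality gives both claims.
\end{proof}

Let $\Gamma$ be a table as above, with rows of any finite lengths. Let $J_1,\dots,J_K$ be independent indices with mass functions $w_k$, independent of $\Gamma$, and transmit $V(J)$. The triple $(V(J),Y,Z)$ is independent of $J$ and has the law of $(V,Y,Z)$. We evaluate $i_T^\Omega$ and $\Phi_\Omega$ at this triple. Given $\Gamma$, the output density is
\[
\Lambda(\omega)=\sum_j\prod_kw_k(j_k)\,p(\omega|V(j)).
\]

\begin{lemma}\label{l2}
With $s_k=-\log w_k(J_k)$, for every $\lambda>0$,
\[
P\Big\{\Big|\log\frac{\Lambda(\Omega)}{p(\Omega)}-\Phi_\Omega(s)\Big|>\lambda\Big\}\le2^{K+1}e^{-\lambda}.
\]
\end{lemma}
\begin{proof}
For the upper bound, group the terms of $\Lambda$ by the set $T$ of coordinates where $j$ agrees with $J$, as in \cite{YAG}. The group $T$ has total weight at most $e^{-s(T)}$. By pairwise independence, each $p(\Omega|V(j))$ in it has conditional mean $p_T(\Omega|V_T(J_T))$ given $(J,V(J),\Omega)$. So $\Lambda(\Omega)/p(\Omega)$ has conditional mean at most
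\[
\sum_Te^{i_T-s(T)}\le2^Ke^{\Phi_\Omega(s)}.
\]
By Markov's inequality, the upper bound fails with probability at most $2^Ke^{-\lambda}$.

For the lower bound, let $\Lambda_T$ be the conditional density of $\Omega$ given $(\Gamma,J_T)$. Then $\Lambda\ge e^{-s(T)}\Lambda_T$. Since $p_T(\cdot|V_T(J_T))$ is a probability density determined by $(\Gamma,J_T)$,
\[
P\{\Lambda_T(\Omega)<e^{-\lambda}p_T(\Omega|V_T(J_T))\}\le e^{-\lambda}.
\]
A union bound over $T$ completes the proof.
\end{proof}

Now let each $J_k$ be produced from a finitely valued message $U_k$, independently across users and of $\Gamma$. Put $r'_k=-\log P(J_k|U_k)$ and $s_k=-\log P(J_k)$. Apply Lemma~\ref{l2} once conditionally on $U$ and once unconditionally, and subtract. Outside an event of probability $2^{K+2}e^{-\lambda}$,
\begin{equation}\label{master}
\big|\,i(U;\Omega|\Gamma)-\big(\Phi_\Omega(r')-\Phi_\Omega(s)\big)\big|\le2\lambda .
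\end{equation}

\subsection{Reliability analysis}

We use two concentration inequalities.
\begin{itemize}
\item McDiarmid \cite{McD}: a function of independent variables that changes by at most $c_j$ with its $j$th argument exceeds its mean by more than $\eta$ with probability at most $\exp(-2\eta^2/\sum_jc_j^2)$.
\item Hoeffding \cite{Hoe}: the mean of $\ell$ samples drawn without replacement from a population in $[0,1]$ exceeds the population mean by more than $\eta$ with probability at most $\exp(-2\ell\eta^2)$.
\end{itemize}
Put $\eta=e^{-\lambda}$ and $\theta=\exp(-1/(2K\eta^2))$. In this subsection and the next, $V$ is any input, and the integers $N_k,N'_k$ satisfy
\begin{equation}\label{sizes}
N'_k\ge e^{4\lambda},\qquad \log N_\K\le e^\lambda,\qquad \lambda\ge\lambda_0(K).
\end{equation}
We take $\lambda_0(K)\geq1$ so large that $2^K\eta+(K+1)N_\K\theta\le1/4$. This is possible because $N_\K\theta\le\exp(e^\lambda-e^{2\lambda}/(2K))$.

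\textit{Codebook generation:} Draw independent copies $V_k(m_k,l_k)$ of $V_k$, for $m_k\in[N_k]$ and $l_k\in[N'_k]$.

\textit{Encoding:} User $k$ picks $l_k$ uniformly and passes $V_k(m_k,l_k)$ through its prefix kernel.

\textit{Decoding:} The receiver outputs the unique $j=(m,l)$, if there is one, for which $(V(j),Y)$ belongs to
\[
\mathcal T=\{(v,y):\ p(y|v)\ge e^{2\lambda}N_SN'_S\,p_{S^c}(y|v_{S^c})\ \text{for all }S\ne\emptyset\}.
\]
Let
\[
\alpha_0=P\{(V,Y)\notin\mathcal T\}=P\{i^Y_\K-i^Y_{S^c}<\log(N_SN'_S)+2\lambda\ \text{for some }S\neq\emptyset\}.
\]

\begin{lemma}\label{l3}
With probability at least $3/4$ over the codebook, for every $m$ the probability of failing to recover $(m,l)$ is at most $\alpha_0+(K+2)\eta$.
\end{lemma}
\begin{proof}
Let $e(j)$ be the error probability given the codebook and the transmitted index $j$. Its average $\bar e$ over all $j$ is at most $e_1+e_2$. Here $e_1$ is the average probability that the true index fails the test, and $e_2$ is the average probability that another index passes it.

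The mean of $e_1$ is $\alpha_0$. Changing one codeword of user $k$ changes $e_1$ by at most $1/(N_kN'_k)$, so $\sum c_j^2\le K\eta^4$. Hence $P\{e_1>\alpha_0+\eta\}\le\theta$.

At most $N_SN'_S$ indices differ from the true one exactly on $S$. Each passes with probability
\[
E\int p_{S^c}(y|V_{S^c})\,\mathbf 1\{(V,y)\in\mathcal T\}\,dy\le\frac{\eta^2}{N_SN'_S}.
\]
Thus $Ee_2\le2^K\eta^2$ and $P\{e_2>\eta\}\le2^K\eta$.

The error for message $m$ is the average of $e$ over the box $\prod_k(\{m_k\}\times[N'_k])$. Permuting each user's indices preserves the law of the codebook and permutes $e$ accordingly. So the difference between this average and $\bar e$ has the same law as for a box $\prod_k\mathcal B_k$, where the $\mathcal B_k$ are uniformly random index sets of size $N'_k$, independent of each other and of the codebook.

Condition on the codebook, and replace the full index sets by the $\mathcal B_k$ one user at a time. Each step samples without replacement from a population in $[0,1]$ whose mean is the previous average. It therefore raises the average by more than $\eta$ with probability at most $\exp(-2N'_k\eta^2)\le\theta$.

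Taking a union over $m$, the total failure probability is at most $\theta+2^K\eta+KN_\K\theta\le1/4$.
\end{proof}

That stochastic encoding equates maximal and average error in multiple-access coding is known; see \cite{Cai}.

\subsection{Secrecy analysis}

For the same codebook, let
\[
\beta_0=P\{i_S^Z>\log N'_S-2\lambda\ \text{for some }S\ne\emptyset\}.
\]
The next lemma combines the resolvability conditions of \cite{Steinberg} with the concentration approach to semantic security of \cite{Cuff,Frey}. All the conditions are handled by one truncation, so that $\beta_0$ appears with coefficient one.

\begin{lemma}\label{l4}
With probability at least $3/4$ over the codebook, $\Lk^*\le\beta_0+2(2^{K/2}+1)\eta$.
\end{lemma}
\begin{proof}
Define
\begin{gather*}
g(v,z)=p(z|v)\,\mathbf 1\{p_S(z|v_S)\le\eta^2N'_S\,p(z)\ \text{for all }S\ne\emptyset\},\\
G_m(z)=\frac1{N'_\K}\sum_lg(V(m,l),z),\qquad \bar g(z)=E\,g(V,z).
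\end{gather*}
Then $EG_m=\bar g$ and $\int\bar g=1-\beta_0$. Also, $G_m$ is bounded above by the density of $Z$ given message $m$.

For $S\neq\emptyset$, the variable $g_S=E[g(V,z)|V_S]$ is at most $\eta^2N'_Sp(z)$ and has mean at most $p(z)$. Two terms of $G_m(z)$ whose indices agree exactly on $S$ therefore have covariance at most
\[
Eg_S^2\le\eta^2N'_S\,p(z)^2.
\]
Such pairs form a fraction at most $1/N'_S$ of all pairs, and terms that agree nowhere are independent. So $\operatorname{Var}G_m(z)\le2^K\eta^2p(z)^2$, and $E\|G_m-\bar g\|_1\le2^{K/2}\eta$.

Changing one codeword of user $k$ that belongs to $m_k$ changes this norm by at most $2/N'_k$. Hence $\sum c_j^2\le4K\eta^4$. Except with probability $N_\K\theta\le1/4$, we have $\|G_m-\bar g\|_1\le(2^{K/2}+1)\eta$ for all $m$. In that case
\[
1-d(P_{Z|m},P_{Z|m'})\ge\int\min\{G_m,G_{m'}\}\ge1-\beta_0-2(2^{K/2}+1)\eta .\qedhere
\]
\end{proof}

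Some codebook therefore satisfies the conclusions of both Lemma~\ref{l3} and Lemma~\ref{l4}.

\subsection{Proof of Theorem~\ref{t2}(a)}

Write $\alpha=\alpha(\lambda)$ and $\beta=\beta(\lambda)$. We take $c$ large enough for all the requirements below.

\textit{Inner code:} Let $Q_k=\lceil e^{\rho_k}\rceil$, and let $U_k$ be uniform on $[Q_k]$. User $k$ draws $r_k$ privately and sets $t_k=\lceil r_k\rceil$. Let $\pi_k$ be the mass function of $t_k$. The user then draws $l_k$ uniformly from a set of size $\lceil\pi_k(t_k)e^{t_k+4\lambda}\rceil$. It sends the entry with index $J_k=(U_k,t_k,l_k)$ of a table $\Gamma$ whose entries are independent.

In the notation of \eqref{master}, we always have $r'_k\ge t_k+4\lambda$ and $s_k=r'_k+\log Q_k$. We also have $r'_k\le t_k+4\lambda+\log2$ unless $\pi_k(t_k)<e^{-t_k-4\lambda}$. The latter event has probability at most $\sum_{t\ge0}e^{-t-4\lambda}\le2\eta^4$. By \eqref{master} and the Lipschitz property, there is an event $\mathcal E$ of probability $O(\eta)$ outside which
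\[
i(U;\Omega|\Gamma)=D_\Omega(r,\rho)+O(\lambda)\qquad(\Omega=Y,Z).
\]

We now fix the table. The conditional probabilities, given $\Gamma$, of the events defining $\alpha$ and $\beta$ have means $\alpha$ and $\beta$. Changing the entry $V_k(j)$ changes each of them by at most $P\{J_k=j\}\le\eta^4$, so $\sum c_j^2\le K\eta^4$. Each therefore exceeds its mean by more than $\eta$ with probability at most $\theta$. Moreover, $P(\mathcal E|\Gamma)\le2P(\mathcal E)$ with probability at least $1/2$. Since $2\theta<1/2$, some table meets all three requirements.

For this table, $U$ is a finitely valued input. For some $c_1=c_1(K)>0$ it satisfies
\begin{equation}\label{inner}
P\{i(U;Y)<\log Q_\K-c_1\lambda\}\le\alpha+O(\eta),\qquad
P\{i(U;Z)>c_1\lambda\}\le\beta+O(\eta).
\end{equation}

\textit{Outer code:} Put $N'=\lceil e^{(c_1+4)\lambda}\rceil$ and $\mathcal A=\{k:Q_k\ge (N')^2\}$. A user outside $\mathcal A$ has $N_k=1$ and feeds a uniform $U_k$ to its inner encoder. A user in $\mathcal A$ has $N_k=\lfloor Q_k/(N')^2\rfloor$ and $N'_k=N'$. In both cases $\rho_k-O(\lambda)\le\log N_k\le\rho_k$.

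If $\mathcal A$ is empty, the code has a single message and we are done. Otherwise \eqref{sizes} holds. We apply Lemmas~\ref{l3} and~\ref{l4} to the input $U_{\mathcal A}$, regarding the other users as part of the channel.

Since $U$ is uniform, $i(U_{\mathcal A};Y)\ge i(U;Y)-\log Q_{\mathcal A^c}$ and $i(U_T;Y)\le\log Q_T$. Outside the first event in \eqref{inner}, every nonempty $S\subseteq\mathcal A$ thus satisfies
\[
i(U_{\mathcal A};Y)-i(U_{\mathcal A\setminus S};Y)\ge\log Q_S-c_1\lambda\ge\log(N_SN'_S)+2\lambda .
\]
So $\alpha_0\le\alpha+O(\eta)$.

By \eqref{mono}, outside the second event in \eqref{inner} and a further event of probability $2^K\eta$, every such $S$ satisfies
\[
i(U_S;Z)\le(c_1+1)\lambda\le\log N'_S-2\lambda .
\]
So $\beta_0\le\beta+O(\eta)$. The two lemmas now give the required code. \hfill$\square$

\subsection{Proof of Theorems~\ref{t2}(b) and~\ref{t1}}

Consider any code. The Verd\'u--Han lemma \cite{VH} states that
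\begin{equation}\label{vh}
P\{i(M;Y)<\log N_\K-\lambda\}\le P_e+e^{-\lambda}.
\end{equation}
The event $\{i(M;Z)>\lambda\}$ has probability at most $e^{-\lambda}$ under $P_M\times P_Z$, and hence at most $\Lk+e^{-\lambda}$ under $P_{MZ}$. Next, $\log x\le x-1$ shows that the negative part of $i(M;Z)$ has mean at most $\Lk$. By Pinsker's inequality $\Lk\le\sqrt{I/2}$, so the positive part has mean at most $I+\sqrt{I/2}$. Therefore
\begin{equation}\label{leak}
P\{i(M;Z)>\lambda\}\le\min\big\{\Lk+e^{-\lambda},\,(I+\sqrt{I/2})/\lambda\big\}.
\end{equation}

Take $V=M$, with the encoders as prefix kernels, and $\rho_k=\log N_k$. Then $i_T^\Omega\le\rho(T)$, so $\Phi_\Omega(\rho)=0$ and $D_\Omega(0,\rho)=\max_Ti_T^\Omega$. This maximum is at least $i(M;\Omega)$. By \eqref{mono}, it is at most $i(M;\Omega)+\lambda$ except with probability $2^Ke^{-\lambda}$. Together with \eqref{vh} and \eqref{leak}, this proves Theorem~\ref{t2}(b).

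For the converse part of Theorem~\ref{t1}, let $R\in\Cp(\varepsilon,\delta)$. Use $\lambda=\sqrt n$ in \eqref{vh} and \eqref{leak} if $\delta\neq\star$. If $\delta=\star$, then $\kappa_n=I+\sqrt{I/2}\to0$, and we use $\lambda=\max\{\sqrt n,n\sqrt{\kappa_n}\}$. Enlarging $\lambda$ to absorb $\log N_k-nR_k$, we obtain $\lambda_n=o(n)$ with $\lambda_n\ge\sqrt n$ and
\begin{equation}\label{pre}
|\log N_k-nR_k|\le\lambda_n,\quad
P\{i(M;Y)<nR(\K)-\lambda_n\}\preceq\varepsilon,\quad
P\{i(M;Z)>\lambda_n\}\preceq\delta .
\end{equation}
By the preceding paragraph and the Lipschitz property, $D_\Omega(0,nR)=i(M;\Omega)+O(\lambda_n)$ outside an event of probability $o(1/n)$. Hence $R\in\Rg(M;\varepsilon,\delta)$.

For the direct part, let $R\in\Rg(V;\varepsilon,\delta)$. Increasing $\lambda_n$ preserves \eqref{region}, so we may assume $\lambda_n\ge\sqrt n$. For large $n$, Theorem~\ref{t2}(a) with $\rho=nR$ gives codes with $\frac1n\log N_k\to R_k$, $P_e^*\preceq\varepsilon$ and $\Lk^*\preceq\delta$. When $\delta=\star$ this means $n\Lk^*\to0$, and \eqref{cont} gives $I^*\to0$. Thus $R\in\Cp^*(\varepsilon,\delta)$. \hfill$\square$

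The proof also shows that $I\to0$ and $n\Lk\to0$ define the same capacity region.

\subsection{Proof of Theorem~\ref{t3}}

\textit{Spectra and achievability:} Let $J$ be uniform and fix $T$. Apply Lemma~\ref{l2} conditionally on $J_T$, with $\lambda=2\log n$. Then $s_k=0$ for $k\in T$ and $s_k=\log Q_n$ otherwise.

We claim that $\Phi_\Omega(s)=\max_{S\subseteq T}i_S^\Omega$, except with probability $n^{-2}$. If $\log Q_n\ge\tau_n$, then outside that event every $S\not\subseteq T$ has $i_S-s(S)<0$. If the $V_k$ are uniform on at most $Q_n$ points, then $i_S-s(S)\le i_{S\cap T}$ always. This proves the claim.

By \eqref{mono}, it follows that $\log(\Lambda_T(\Omega)/p(\Omega))=i_T^\Omega+O(\log n)$, except with probability $O(n^{-2})$. Subtracting the case $T=\emptyset$ gives
\[
i(J_T;\Gamma,\Omega)=i_T^\Omega+O(\log n),
\]
as asserted. Such a perturbation does not affect \eqref{region}. So Theorem~\ref{t1}, applied to the scrambled channel, gives $\Rg(V;\varepsilon,\delta)\subseteq\Cp^*(\varepsilon,\delta)$.

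\textit{Converse:} Take any sequence of codes achieving $R$ on the scrambled channel, and let $J$ be the channel input. Let $\lambda=\lambda_n$ be as in \eqref{pre}, where the information densities are now $i(M;\Omega|\Gamma)$. Put
\[
r_k=-\log P(J_k|M_k),\qquad s_k=-\log P(J_k),\qquad x_k=s_k-r_k=i(M_k;J_k).
\]
We always have $x_k\le\log N_k\le nR_k+\lambda$. Discard an event of probability $o(1/n)$, outside which the following all hold:
\begin{itemize}
\item $i(M;\Omega|\Gamma)=\Phi_\Omega(r)-\Phi_\Omega(s)+O(\lambda)$ for both outputs, by \eqref{master};
\item $x_k\ge-\lambda$ for all $k$, by \eqref{mono};
\item $i^Z_S+i^Z_T\le i^Z_{S\cup T}+i^Z_{S\cap T}+\lambda$ for all $S,T$, by \eqref{super};
\item $i_T^Z<\tau_n$ for all $T$.
\end{itemize}

Call user $k$ \textit{idle} if $R_k>0$ and $x_k<nR_k/2$. Set $\tilde r_k=r_k+\tau_n$ if $k$ is idle, and $\tilde r_k=r_k$ otherwise. Since $\tilde r_k$ is a function of $(M_k,J_k)$, the vector $\tilde r$ is a randomization vector. We show that it satisfies \eqref{region}, with $O(\lambda)$ in place of $\lambda_n$. Throughout, $n$ is large.

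Suppose first that $i(M;Y|\Gamma)\ge nR(\K)-\lambda$. Then
\[
nR(\K)-O(\lambda)\le\Phi_Y(r)-\Phi_Y(s)\le\sum_k\max\{x_k,0\}.
\]
If user $k$ were idle, the right side would be at most $nR(\K)-nR_k/2+K\lambda$, which is impossible. Hence $\tilde r=r$. Since $s_k\le r_k+nR_k+\lambda$, we have $\Phi_Y(r+nR)\le\Phi_Y(s)+K\lambda$. Thus $D_Y(\tilde r,nR)\ge nR(\K)-O(\lambda)$.

Suppose next that $i(M;Z|\Gamma)\le\lambda$. Write $f(T)=i_T^Z-r(T)$, and let $T_0$ attain $\Phi_Z(s)$. Then
\[
f(T_0)-x(T_0)=\Phi_Z(s)\ge\max_Tf(T)-O(\lambda).
\]
It follows that $x(T_0)\le O(\lambda)$. Since all $x_k\geq-\lambda$, it also follows that $f(T_0)\ge\max_Tf(T)-O(\lambda)$, and that $x_k\le O(\lambda)$ for each $k\in T_0$. So every user in $T_0$ is idle or has $R_k=0$.

Let $T_1$ attain $\Phi_Z(\tilde r)$. It contains no idle user, because a set containing one has negative value. Hence $\Phi_Z(\tilde r)=f(T_1)$. The set $T_0\cap T_1$ contains only users with $R_k=0$, and $\tilde r=r$ on it. Consequently
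\[
\Phi_Z(\tilde r+nR)\ge f(T_0\cap T_1)\ge f(T_1)+f(T_0)-f(T_0\cup T_1)-\lambda\ge\Phi_Z(\tilde r)-O(\lambda).
\]
Thus $D_Z(\tilde r,nR)\le O(\lambda)$. By \eqref{pre}, $R\in\Rg(V;\varepsilon,\delta)$. \hfill$\square$

\section{Consequences and examples}

\subsection{Bounds in terms of spectral rates}

For nonempty $S\subseteq\K$, let
\[
a_S=\text{p-}\limsup\tfrac1n\,i^Z_S,\qquad b_S=\text{p-}\liminf\tfrac1n\,(i^Y_\K-i^Y_{S^c}),
\]
where the limits are in probability and $i^Y_\K-i^Y_{S^c}=i(V_S;Y|V_{S^c})$.

The model of \cite{AK} is more restrictive than ours. Each encoder is a deterministic function of its message and of a uniform auxiliary message of rate $R'_k$. The receiver must recover both, and the average error and $\Lk$ must vanish.

\begin{corollary}\label{c1}
Let $R,R'\in[0,\infty)^K$, and consider the condition
\begin{equation}\label{poly}
a_S\le R'(S)\le b_S-R(S)\qquad\text{for every }S\text{ with }R(S)>0 .
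\end{equation}
(a) If \eqref{poly} holds for some input, then $R\in\Cp^*(0,0)$.

(b) If all $R_k>0$, then $(R,R')$ is achievable in the model of \cite{AK} if and only if \eqref{poly} holds for some input with $V_k=X_k$.
\end{corollary}
\begin{proof}
Under \eqref{poly} there is $\lambda=o(n)$, with $\lambda\ge\sqrt n$, such that with probability tending to one,
\begin{equation}\label{whp}
i_S^Z\le nR'(S)+\lambda,\qquad i^Y_\K-i^Y_{S^c}\ge n(R+R')(S)-\lambda\qquad\text{whenever }R(S)>0 .
\end{equation}

For (a), take $r=nR'$ and assume \eqref{whp}. Each term $i_T^Z-r(T)$ is at most $\lambda$ if $R(T)>0$, and at most $\Phi_Z(r+nR)$ otherwise. So $D_Z(r,nR)\le\lambda$. Now let $T$ attain $\Phi_Y(r+nR)$. If $R(T^c)=0$, the same set $T$ shows that $D_Y(r,nR)\ge nR(\K)$. Otherwise \eqref{whp} with $S=T^c$ gives
\[
i_\K^Y-r(\K)\ge\Phi_Y(r+nR)+nR(\K)-\lambda ,
\]
so $D_Y(r,nR)\ge nR(\K)-\lambda$. Theorem~\ref{t1} applies.

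For sufficiency in (b), use Lemmas~\ref{l3} and~\ref{l4} with $N'_k=\lceil e^{nR'_k+4\lambda}\rceil$ and $N_k=\lfloor e^{nR_k-8\lambda}\rfloor$. By \eqref{whp}, both $\alpha_0$ and $\beta_0$ tend to zero.

For necessity, let $U_k$ be the pair formed by the message and the auxiliary message of user $k$, and let $X_k$ be its codeword. Then $i(X_T;\Omega)=i(U_T;\Omega)$ for all $T$. Apply \eqref{vh} to $U$, and use $i(U_{S^c};Y)\le\log(N_{S^c}N'_{S^c})$. This gives $b_S\ge(R+R')(S)$. Finally, $i(U_S;Z)\le i(M_S;Z)+\log N'_S$. By \eqref{mono} and \eqref{leak}, $i(M_S;Z)\le2\sqrt n$ with probability tending to one. This gives $a_S\le R'(S)$.
\end{proof}

For two users with positive rates and finite spectral rates, eliminating $R'$ from \eqref{poly} gives
\begin{equation}\label{fm}
R_1\le b_1-a_1,\quad R_2\le b_2-a_2,\quad
R_1+R_2\le\min\{b_{12},b_1+b_2\}-\max\{a_{12},a_1+a_2\}.
\end{equation}
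The theorem of \cite{AK} has $b_{12}-a_{12}$ as its sum bound. The two expressions agree for discrete memoryless channels with i.i.d.\ inputs, but not in general.

\textit{Example 1 (the region of \cite{AK} need not be achievable):} Let $X_k=(A_k,B_k)$ be a pair of $n$-bit strings. Let
\[
Y=(A_1,A_2,B_1\oplus B_2),\qquad Z=(\Theta,A_\Theta),
\]
where $\Theta$ is uniform on $\{1,2\}$ and is drawn once per block. In bits, uniform inputs give $b_1=b_2=2$, $b_{12}=3$ and $a_1=a_2=a_{12}=1$. So \cite{AK} asserts that rate pairs arbitrarily close to $(1,1)$ are achievable.

For any code, however, the pairs $(M_1,A_1)$ and $(M_2,A_2)$ are independent. Hence
\[
I(M;A_1,A_2)=I(M_1;A_1)+I(M_2;A_2)=2I(M;Z).
\]
If $\Lk\to0$, this is $o(n)$ by \eqref{cont}. If also $P_e\to0$, Fano's inequality gives, in bits,
\[
n(R_1+R_2)\le I(M;A_1,A_2)+H(B_1\oplus B_2)+o(n)\le n+o(n).
\]
Thus $R_1+R_2\le1$, which is the bound in \eqref{fm}.

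\subsection{Further capacity results}

\textit{Example 2 (isotropic fading):} Let $X_k\in\mathbb F_2^n$, and let $G_1,\dots,G_K$ be independent uniform $n\times n$ binary matrices. Let $H=[H_1\cdots H_K]$ and $F=[F_1\cdots F_K]$ be random binary matrices of fixed sizes, with $n$ columns in each block. They have an arbitrary joint law and are independent of $G$. The outputs are
\[
Y=\Big(H,G,\sum_kH_kG_kX_k\Big),\qquad Z=\Big(F,G,\sum_kF_kG_kX_k\Big).
\]
Add to each $G_kX_k$ an independent uniform vector $\Delta_k$ known to both receivers. This does not change the problem, since each receiver can subtract its contribution. The table $x\mapsto G_kx+\Delta_k$ has pairwise independent uniform entries, so Theorem~\ref{t3} applies with $V_k$ uniform on $\mathbb F_2^n$. For all $\varepsilon,\delta$, the capacity region is therefore given by \eqref{region} with
\[
i_T^Y=(\operatorname{rank}H-\operatorname{rank}H_{T^c})\log2,\qquad
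i_T^Z=(\operatorname{rank}F-\operatorname{rank}F_{T^c})\log2,
\]
where $H_{T^c}$ and $F_{T^c}$ consist of the blocks outside $T$.

\textit{Example 3 (the randomization must be allowed to be random):} Let $Y=Z=(X_1,\dots,X_K)$ with $X_k\in\{0,1\}^n$, and let $\varepsilon,\delta\in[0,1)$. A vector with $0<R_k\le\log2$ for all $k$ lies in $\Cp(\varepsilon,\delta)$ if and only if
\[
(1-\varepsilon)^{1/K}+(1-\delta)^{1/K}\le1 .
\]
For $K=1$ this is the known threshold $\varepsilon+\delta\ge1$ \cite{GW}.

For sufficiency, take uniform inputs. Let $r_k=0$ with probability $(1-\varepsilon)^{1/K}$, and $r_k=n\log2$ otherwise. Then $D_Y=nR(\K)$ when all $r_k$ vanish, and $D_Z=0$ when none does, so \eqref{region} holds. No deterministic $r$ works for this input, because $D_Y=D_Z$ would then be a constant.

For necessity, note that $i(M;Y)=i(M;Z)$ is the sum of the independent variables $i(M_k;X_k)$. Each of them lies in $[-\sqrt n,\log N_k]$ with probability tending to one. With $q_k=P\{i(M_k;X_k)>nR_k/2\}$, \eqref{pre} gives
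\[
\prod_kq_k\ge1-\varepsilon-o(1),\qquad \prod_k(1-q_k)\ge1-\delta-o(1).
\]
The geometric means of the $q_k$ and of the $1-q_k$ sum to at most one, which proves the claim.

\textit{Example 4 (the two secrecy criteria differ):} Let $Y=(X_1,\dots,X_K)$ as above. Let $Z=Y$ with probability $1/n$, and let $Z$ be an erasure otherwise. Every code has $\Lk\le1/n$ and $I=I(M;Y)/n$. Hence $\Cp(0,0)=[0,\log2]^K$, whereas $\Cp(0,\star)=\{0\}$.

\section{Conclusion}

The function $\Phi$ describes the spectrum of a random multiple-access code up to a small additive term. It yields the secrecy capacity region of the general MAC-WT under average and worst-case criteria, and it identifies the largest region that the spectra of a given input can guarantee. We have not evaluated the union in Theorem~\ref{t1} for general memoryless channels. Nor have we decided whether, for such channels, the region is independent of $(\varepsilon,\delta)$ when $\varepsilon+\delta<1$.

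\end{document}
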